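# Safe Approximate Equilibria of Symmetric Games: The Threshold for $t\ge2$ Deviators Is $(\log K)^{t-1}$ Players

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A designer who evaluates a mechanism by the equilibria it induces needs some reason to believe that agents will play them. An agent may well avoid an equilibrium strategy whose payoff collapses when others misbehave. In his proposal for mechanism design with empirical games, Vorobeychik [2007, Definition 5] therefore calls a profile *$\delta$-safe* if no deviation by the other players can cost any player more than $\delta$. He gives an expression for the posterior probability that a profile is a $\delta$-safe $\epsilon$-Nash equilibrium (his Proposition 15), and suggests that a designer may concentrate beliefs on such profiles (his Section 10). He does not ask whether they exist. I study that question for symmetric games, a class his proposal emphasizes. Throughout, there are $m$ players and $K$ strategies, payoffs lie in $[0,1]$, and players randomize independently.

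Safety against all opponents at once fails in very simple games, so the useful question is how many deviators can be tolerated. Exact safety against $t$ deviators is the $t$-immunity of Abraham et al. [2006]. The closest work is by Gradwohl and Reingold [2014], who show that large anonymous games have approximate equilibria that withstand faulty players. Such guarantees come from having every player tremble over all strategies. Peretz et al. [2022] determined the worst-case effect of one deviator under uniform trembles of small total probability $\epsilon$. It is of order $\sqrt{K/(\epsilon m)}$, so the method needs many more players than strategies. I know of no earlier guarantee for all symmetric games once $K$ exceeds $m$.

I show that for each fixed $t\ge2$ the threshold is $m\asymp(\log K)^{t-1}$. For a lower bound, I construct symmetric games with $\log K=O(m^{1/(t-1)})$ in which no profile, symmetric or not, is an $\epsilon$-Nash equilibrium that is $\delta$-safe against $t$ deviators (Theorem 6). This works for any fixed $\epsilon,\delta$ with $\epsilon+\delta<1$. Conversely, for any fixed $\epsilon,\delta>0$, every symmetric game with $\log K\le c\,m^{1/(t-1)}$ and sufficiently many players has such an equilibrium in symmetric mixed strategies (Theorem 9). The constants depend on $t,\epsilon,\delta$, and I do not match them.

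A single deviator is different, since then $K$ plays no role. Every symmetric game has an $\epsilon$-Nash equilibrium that is $O((\epsilon m)^{-1/2})$-safe against one deviator. This order is optimal for $1/m\le\epsilon\le1/200$ (Propositions 2 and 3).

## 2 Preliminaries

### 2.1 Notation

The players form a set $I$ with $|I|=m\ge2$, and each has $n=m-1$ opponents. They share a finite set $A$ of $K$ pure strategies, and $\Delta(A)$ is the set of distributions on $A$. A *profile* is an element $s\in\Delta(A)^m$. Payoffs $u_i:A^m\to[0,1]$ extend to profiles by taking expectations. The *regret* of $s$ is
$$\epsilon(s)=\max_{i\in I}\max_{a\in A}\,[u_i(a,s_{-i})-u_i(s)],$$
and $s$ is an *$\epsilon$-Nash equilibrium* if $\epsilon(s)\le\epsilon$.

### 2.2 Symmetry

A game is *anonymous* if each $u_i$ depends only on $a_i$ and the multiset of the opponents' strategies. It is *symmetric* if, in addition, this dependence is the same function $u(a;a_1,\dots,a_n)$ for all players. I write $x^j$ for $j$ opponents who independently play $x\in\Delta(A)$. I also identify $x$ with the symmetric profile in which everyone plays it.

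### 2.3 Safety

**Definition 1.** *For $1\le t\le n$, the* exposure *of $s$ to $t$ deviators is*
$$\delta_t(s)=\max_{i\in I}\ \max_{T\subseteq I\setminus\{i\},\,|T|=t}\ \max_{d\in A^T}\,[u_i(s)-u_i(d,s_{-T})].$$
*The profile is* $\delta$-safe against $t$ deviators *if $\delta_t(s)\le\delta$.*

A mixed strategy is an average of pure ones, so exposure is nonnegative and nondecreasing in $t$. Vorobeychik's notion is the case $t=n$. At a symmetric profile of a symmetric game,
$$\epsilon(x)+\delta_t(x)=\max_{a\in A}u(a;x^n)-\min_{d\in A^t}u(x;d,x^{n-t})\le1.\tag{1}$$

**Definition 2.** *$\Psi_t(m,K)$ is the supremum of $\min_s[\epsilon(s)+\delta_t(s)]$ over symmetric games with $m$ players and at most $K$ strategies. The minimum is over all profiles.*

By (1), $\Psi_t\le1$. Two elementary examples explain why I limit the number of deviators and why I assume symmetry.

**Proposition 1.** *(i) There is a symmetric game with $K=2$ in which every profile has $\delta_n(s)\ge\frac12[1-(2\epsilon(s))^n]$. (ii) There is an anonymous game with $K=m+1$ in which every profile has $\epsilon(s)+\delta_1(s)\ge\frac12$.*

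*Proof.* In both games a player earns $\frac12$ for playing strategy $0$, plus a bonus of $\frac12$ that depends only on the opponents. Each player therefore plays a nonzero strategy with probability at most $2\epsilon(s)$.

For (i), let $A=\{0,1\}$ and pay the bonus if some opponent plays $0$. The opponents can remove it by all playing $1$.

For (ii), let $A=\{0\}\cup I$ and pay $i$ the bonus if no opponent plays $i$. Some strategy $i\in I$ is played by anyone with probability at most $2\epsilon(s)$, and one deviator can remove that player's bonus. □

## 3 Safety Against One Deviator

Uniform trembles spend most of their probability on harmless strategies. It is better to tremble only toward the most harmful ones. Mixtures of a best response and a worst-case strategy also underlie the safe equilibria of Ganzfried [2022]. In a large symmetric game they have a further effect: one more harmful player is hard to distinguish from the random fluctuation in the number of harmful players.

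**Proposition 2.** *For every symmetric game and every $\epsilon\in(0,1]$ there is a symmetric profile $x$ with*
$$\epsilon(x)\le\epsilon\qquad\text{and}\qquad\delta_1(x)\le\frac12\sqrt{\frac{1-\epsilon}{\epsilon n}}.$$

**Proposition 3.** *For $m\ge3$ and $0<\epsilon\le1/200$ there is a symmetric game with $m+2$ strategies in which every $\epsilon$-Nash equilibrium $s$ has*
$$\delta_1(s)\ge\frac1{30\lceil20\sqrt{\epsilon m}\,\rceil}.$$

Proofs omitted from the text are in the Appendix. Taking $\epsilon=m^{-1/3}/200$ in both propositions gives $\Psi_1(m,K)=\Theta(m^{-1/3})$, uniformly over $K\ge m+2$.

## 4 Safety Against Several Deviators

The argument for one deviator does not extend to two. Deviators can coordinate on one of very many harmful combinations, while independent trembles spread over those combinations will almost never complete any of them. This difference between correlated and independent opponents is familiar from team games [von Stengel and Koller, 1997]. Here I determine how many strategies a game needs in order to exploit it.

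### 4.1 Games Without Safe Equilibria

Fix $t\ge2$, $m>t$ and $0<\eta<1/3$, and put
$$M=\lceil8/\eta^2\rceil,\qquad\beta=\frac{\eta}{e(2t)^t}.$$
The game is played on *sites* $[N]=\{1,\dots,N\}$, using a family of sets of sites that I call *lists*.

**Lemma 4.** *There are an integer $N$ and a family $\mathcal F$ of subsets of $[N]$ such that:*

1. *Every list has at most $\eta N/m$ elements.*
2. *$\ln(N+|\mathcal F|)\le Ct^2\eta^{-4}m^{1/(t-1)}$, where $C$ is an absolute constant.*
3. *For every $w\in[0,1]^N$ with $\sum_kw_k\le m$, some $S\in\mathcal F$ satisfies $\sum_{k\in S}w_k\ge M$ or $\sum_{k\notin S}w_k^t\le\beta$.*

**Definition 3.** *In the* watch game, *each player either* occupies *one site or* watches *all the sites of one list. Each occupied site that is watched yields one point, shared equally among its watchers. The* alarm *sounds if some site has at least $t$ occupants and no watcher. A player's payoff is $1$ if the alarm is silent or the player has at least $1/\eta$ points. Otherwise it is $0$.*

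The game is symmetric and has $K=N+|\mathcal F|$ strategies. One list is far too short to cover every site at which independent opponents might collide, and the points compensate for this. If the opponents neglect many risky sites, a player can collect enough points by watching some of them. If they neglect few, the player can watch those few and keep the alarm silent.

**Lemma 5.** *In the watch game, $\max_au_i(a,s_{-i})\ge1-\eta$ for every player $i$ and every profile $s$.*

**Theorem 6.** *For all $t\ge2$, $m>t$ and $0<\eta<1/3$ there is a symmetric $m$-player game with payoffs in $\{0,1\}$ and*
$$\ln K\le Ct^2\eta^{-4}m^{1/(t-1)}$$
*in which every profile satisfies $\epsilon(s)+\delta_t(s)\ge1-3\eta$.*

*Proof.* Take the watch game, a profile $s$, and any set $T$ of $t$ players. Let the players in $T$ all occupy one uniformly random site $k$, while the others follow $s$. At most $\eta N$ sites are watched, so $k$ is unwatched with probability at least $1-\eta$.

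In that event the alarm sounds, and at most $m-t$ points are distributed. Hence at most $\eta(m-t)$ players receive payoff $1$. The expected payoff, averaged over $k$ and over the $m-t$ players outside $T$, is therefore at most $2\eta$. So some $i\notin T$ and some pure deviation $d$ have $u_i(d,s_{-T})\le2\eta$. By Lemma 5,
$$\epsilon(s)+\delta_t(s)\ge\max_au_i(a,s_{-i})-u_i(d,s_{-T})\ge1-3\eta.\qquad\square$$

### 4.2 A Matching Existence Theorem

Fix a symmetric game with $K\ge2$, and let $t\ge2$ and $0<\gamma<1$ satisfy
$$n\ge\frac{2t}{\gamma^3}\left(\frac{4t^2\ln K}{\gamma^2}\right)^{t-1}.\tag{2}$$
I let players tremble toward a random sample of harmful combinations. The sample must be small enough for independent trembles to complete many of its combinations. It must also be large enough that expected payoffs hardly depend on which sample was drawn. Set
$$g=\left\lceil\frac{nt\ln K}{\gamma}\right\rceil,\qquad\kappa=\frac{n\gamma}{g},\qquad\text{so that}\qquad\frac{\gamma^2}{2t\ln K}\le\kappa\le\frac{\gamma^2}{t\ln K}\le\gamma.\tag{3}$$

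Given $b\in\Delta(A)$ and $\nu\in\Delta(A^t)$, draw *teams* $D_1,\dots,D_g$ independently from $\nu$, where $D_j=(D_{j,1},\dots,D_{j,t})$. Let $x_D$ be the following mixed strategy. With probability $1-\gamma$ it draws the *label* $0$ and plays $b$. Otherwise it draws a uniform label $(j,r)\in[g]\times[t]$ and plays $D_{j,r}$. For $a\in A$ and $d\in A^t$, define
$$U(a)=E_D\,u(a;x_D^n),\qquad H(d)=E_D\,u(b;d,x_D^{n-t}),$$
and extend $U$ and $H$ linearly to distributions.

Up to factors depending on $t$ and $\gamma$, the trembles complete about $m/(\ln K)^{t-1}$ teams. Under (2), this is enough to hide one more.

**Lemma 7.** *Under (2), $|U(b)-H(\nu)|\le2\gamma$ for all $b$ and $\nu$.*

Sampling to obtain small supports is a standard device for equilibria [Lipton et al., 2003, Babichenko et al., 2017]. The concentration bound I need is a weighted form of the read-$k$ tail bound of Gavinsky et al. [2015]. It follows from an inequality of Finner [1992].

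**Lemma 8.** *Let $D=(D_1,\dots,D_g)$ have independent coordinates, and let $P$ be a distribution on a finite set of indices $\sigma$. Suppose that $F_\sigma(D)\in[0,1]$ depends only on the coordinates in $G_\sigma\subseteq[g]$, and that $P\{\sigma:j\in G_\sigma\}\le\kappa$ for every $j$. Put $f=\sum_\sigma P(\sigma)F_\sigma$. Then each of the events $f\ge Ef+\gamma$ and $f\le Ef-\gamma$ has probability at most $e^{-2\gamma^2/\kappa}$.*

**Theorem 9.** *Let $t,K\ge2$ and $0<\gamma<1$. Every symmetric game satisfying (2) has a symmetric profile $x$ with $\epsilon(x)+\delta_t(x)\le5\gamma$.*

*Proof.* Each $U(a)$ and $H(d)$ is a polynomial in $(b,\nu)$. Map $(b,\nu)$ to the set of pairs $(b',\nu')$ supported on the maximizers of $U$ and the minimizers of $H$, respectively. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem there is a pair with $U(b)=\max_aU(a)$ and $H(\nu)=\min_dH(d)$. Fix it.

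Apply Lemma 8 to each of the functions $D\mapsto u(a;x_D^n)$ and $D\mapsto u(b;d,x_D^{n-t})$. Here $\sigma$ is the vector of labels drawn by the opponents who play $x_D$, and $G_\sigma$ is the set of teams that those labels name. A given team is named with probability at most $n\gamma/g=\kappa$. By (3), each tail has probability at most $K^{-2t}$. Since $K+K^t<K^{2t}$, some realization $x=x_D$ satisfies
$$u(a;x^n)\le U(b)+\gamma\quad\text{for all }a,\qquad u(b;d,x^{n-t})\ge H(\nu)-\gamma\quad\text{for all }d.$$
Replacing a player's own strategy $b$ by $x$ changes that player's payoff by at most $\gamma$. Now (1) and Lemma 7 give
$$\epsilon(x)+\delta_t(x)\le U(b)-H(\nu)+3\gamma\le5\gamma.\qquad\square$$

The randomness of $D$ is used only in the proof. Once $D$ is fixed, the players randomize independently.

### 4.3 The Threshold

Theorems 6 and 9, together with $\Psi_t\le1$, give a zero-one law.

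**Corollary 10.** *Fix $t\ge2$. Along any sequence of pairs with $m>t$ and $K\ge2$,*
$$\Psi_t(m,K)\to\begin{cases}0&\text{if }m/(\ln K)^{t-1}\to\infty,\\[2pt]1&\text{if }m/(\ln K)^{t-1}\to0.\end{cases}$$

Both theorems are explicit in $t$, so they also locate the number of deviators that can be tolerated.

**Corollary 11.** *Fix $0<\rho<1$. For all sufficiently large $m$ and all $K$ with $\ln K\ge(\ln m)^3$, the largest $t$ with $\Psi_t(m,K)\le\rho$ satisfies*
$$1+\left\lfloor\frac{\ln m}{4\ln\ln K}\right\rfloor\le t\le\left\lceil\frac{4\ln m}{\ln\ln K}\right\rceil.$$

*Proof.* For large $m$, both values of $t$ considered below are at most $\ln m\le(\ln K)^{1/3}$.

First let $t$ equal the left-hand side. If $t=1$, Proposition 2 gives $\Psi_1\le\rho$. Otherwise take $\gamma=\rho/5$. The right side of (2) is at most $(\ln K)^{3(t-1)}\le m^{3/4}\le n$, so Theorem 9 applies.

Now let $t$ exceed the right-hand side by one, and take $\eta=(1-\rho)/4$. Then $Ct^2\eta^{-4}m^{1/(t-1)}\le C\eta^{-4}(\ln K)^{11/12}\le\ln K$. Theorem 6 gives $\Psi_t>\rho$, and $\Psi_t$ is nondecreasing in $t$. □

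## 5 Consequences for Beliefs About Agent Play

Since $\delta_n\ge\delta_t$, Theorem 6 applies to Vorobeychik's original definition. For any $m\ge3$ and any $\epsilon+\delta<1$, the class of $\delta$-safe $\epsilon$-Nash equilibria of a symmetric game can be empty. Better data do not remove this difficulty. If every payoff is estimated to within $\alpha$, regret and exposure each change by at most $2\alpha$, so a sufficiently accurate empirical version of the watch game has no such profile either. A designer who asks only for safety against $t$ deviators is assured of a nonempty class whenever (2) holds with $5\gamma\le\min(\epsilon,\delta)$.

The positive results concern mixed profiles and use a fixed point theorem. They give neither pure equilibria nor an efficient algorithm. The exact dependence of the threshold on $t$, $\epsilon$ and $\delta$ also remains open.

# Appendix

## A Proofs

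### A.1 Proof of Proposition 2

For $b,y\in\Delta(A)$ put $x=(1-\epsilon)b+\epsilon y$. By Kakutani's theorem we may choose them so that $b$ maximizes the linear function $u(\cdot\,;x^n)$ and $y$ minimizes the linear function $u(x;\cdot\,,x^{n-1})$. Then $\epsilon(x)\le\epsilon$.

Let $f(j)=u(x;y^j,b^{n-j})$, and let $B$ be binomial with parameters $n$ and $\epsilon$. By symmetry, $u(x;x^n)=Ef(B)$. Since $\binom{n-1}{j-1}=\frac jn\binom nj$, we also have $u(x;y,x^{n-1})=E[f(B)B/(\epsilon n)]$. Hence
$$\delta_1(x)=E\left[\left(f(B)-\tfrac12\right)\left(1-\frac B{\epsilon n}\right)\right]\le\frac{\sqrt{\operatorname{Var}B}}{2\epsilon n}=\frac12\sqrt{\frac{1-\epsilon}{\epsilon n}}.$$

### A.2 Proof of Proposition 3

Let $w=\lceil20\sqrt{\epsilon m}\,\rceil$, and define
$$\phi(z)=\max\{0,\,1-|z|/w\},\qquad\psi(z)=\min\left\{1,\max\left\{0,\tfrac12+\tfrac z{2w}\right\}\right\}.$$
A player either *quits* or makes a *forecast* in $\{0,\dots,m\}$. Let $Q$ be the number of quitters. Quitting pays $0$. A forecast $\theta_i$ pays
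$$\frac14+\frac1{16}\phi(\theta_i-Q)+\frac1{2n}\sum_{j\ne i,\ j\text{ forecasts}}\psi(\theta_j-Q).$$
The game is symmetric, with payoffs in $[0,1]$.

Let $s$ be an $\epsilon$-Nash equilibrium. Every forecast pays at least $1/4$, so each player quits with probability at most $4\epsilon\le0.02$. The number of quitters among a player's opponents thus has variance at most $4\epsilon m$. By forecasting an integer median of that number, the player obtains $E\phi\ge1-2\sqrt{\epsilon m}/w\ge0.9$.

Call $j$ *accurate* if it forecasts and $|\theta_j-Q|<w$. The first and third payoff terms are nonnegative and do not depend on which forecast the player makes. The second term is at most $1/16$, and vanishes unless the player is accurate. The regret bound therefore gives
$$\Pr\{j\text{ is accurate}\}\ge0.9-16\epsilon\ge0.82.$$

Now draw a pure profile from $s$ and make player 2 quit. If player 1 or player 2 was already quitting, player 1's payoff does not change. Otherwise $Q$ rises by one. Player 1's second term then rises by at most $1/(16w)$. No summand of the third term rises, and each previously accurate $j\ge3$ lowers that term by $1/(4nw)$. Since $(m-2)/n\ge1/2$,
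$$\delta_1(s)\ge\frac{m-2}{4nw}(0.82-0.04)-\frac1{16w}\ge\frac{0.035}w\ge\frac1{30w}.$$

### A.3 Proof of Lemma 4

Let $J$ be the least integer with $2^{J(t-1)}\ge2m/\beta$. Let $h$ be the smaller of $J$ and the least integer $h'$ with $2^{th'}\ge2^{J+t+2}M/\beta$. Then $1\le h\le J$ and
$$2^{th}\le2^{J+2t+2}M/\beta.\tag{4}$$
Put
$$L=M2^J,\qquad G=\lceil2^{2t+1}M/\eta\rceil,\qquad N=2^{t(J-h)}GL.$$
For each *level* $j$ with $h\le j\le J$, partition $[N]$ into $2^{t(j-h)}$ blocks of equal size. Let $\mathcal F$ consist of all sets that, for some $j$, lie in one block of level $j$ and have at most $M2^j$ elements.

*Property 1.* By (4) and the choice of $J$,
$$2^{t(J-h)}\ge\frac{2^{J(t-1)}\beta}{2^{2t+2}M}\ge\frac m{2^{2t+1}M}.$$
Hence $N\ge mL/\eta$, while every list has at most $L$ elements.

*Property 2.* A block of level $J-i$ has $GL2^{ti}$ sites, and its lists have at most $L2^{-i}$ elements. Using $\sum_{r\le k}\binom vr\le(ev/k)^k$, the logarithm of the number of its lists is at most
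$$L2^{-i}\,[\ln(eG)+(t+1)i]\le L\,[\ln(eG)+t+1].$$
There are at most $2^{tJ+1}$ blocks in all, $N\le2^{tJ}GL$, and $J\le L$. Thus
$$\ln(N+|\mathcal F|)=O\big(L(t+\ln G)\big)=O(Lt/\eta).$$
Since $(2t)^{1/(t-1)}\le4$, the choice of $J$ gives
$$2^J\le2(2m/\beta)^{1/(t-1)}=O(t\eta^{-1}m^{1/(t-1)}).$$
So $L=O(t\eta^{-3}m^{1/(t-1)})$, and the property follows. All implied constants are absolute.

*Property 3.* Suppose that every list has weight less than $M$, and let $W_j=\{k:w_k\ge2^{-j}\}$. Each block of level $j$ then contains fewer than $M2^j$ elements of $W_j$. Level $h$ has a single block, so $S=W_h$ is a list.

The sites outside $W_J$ contribute at most $m2^{-J(t-1)}\le\beta/2$ to $\sum_{k\notin S}w_k^t$. If $h=J$ we are done. Otherwise $h=h'$, and the sets $W_j\setminus W_{j-1}$ with $h<j\le J$ contribute at most
$$\sum_{j=h+1}^J2^{t(j-h)}\,M2^j\,2^{-t(j-1)}\le M2^{J+1+t-th}\le\beta/2.$$

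### A.4 Proof of Lemma 5

Fix $i$ and $s_{-i}$. Let $x_{jk}$ and $y_{jk}$ be the probabilities that opponent $j$ occupies and watches site $k$, respectively. Put $\lambda_k=\sum_jx_{jk}$ and $\mu_k=\sum_jy_{jk}$. Let $O_k$ indicate that some opponent occupies $k$, and let $C_k$ count the opponents who watch it. Define
$$w_k=\frac{EO_k}{1+\mu_k}.$$
Then $w\in[0,1]^N$ and $\sum_kw_k\le m$. Let player $i$ watch the list $S$ that Lemma 4 provides for $w$.

*Case 1: $W:=\sum_{k\in S}w_k\ge M$.* The player collects $Z=\sum_{k\in S}O_k/(1+C_k)$ points. Put
$$X=\sum_{k\in S}\frac{O_k}{1+\mu_k},\qquad Y=\sum_{k\in S}\frac{O_k(1+C_k)}{(1+\mu_k)^2}.$$
The Cauchy–Schwarz inequality gives $X^2\le YZ$.

Each opponent occupies at most one site. So for $k\ne l$,
$$\Pr\{O_k=O_l=0\}=\prod_j(1-x_{jk}-x_{jl})\le\Pr\{O_k=0\}\Pr\{O_l=0\}.$$
The $O_k$ therefore have nonpositive covariances, and $\operatorname{Var}X\le EX=W$. By Chebyshev's inequality, $\Pr\{X<W/2\}\le4/W\le\eta/2$.

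A watcher occupies no site. Conditioning on the event that $j$ watches $k$ therefore cannot increase $EO_k$. Hence $E[O_kC_k]\le\mu_kEO_k$, and $EY\le W$. By Markov's inequality, $\Pr\{Y>2W/\eta\}\le\eta/2$.

With probability at least $1-\eta$ we thus have $Z\ge X^2/Y\ge\eta W/8\ge1/\eta$, and the player's payoff is $1$.

*Case 2: $\sum_{k\notin S}w_k^t\le\beta$.* Let $\pi_k$ be the probability that at least $t$ opponents occupy $k$ and no opponent watches it. Summing over sets $T$ of $t$ opponents,
$$\pi_k\le\sum_T\ \prod_{j\in T}x_{jk}\prod_{j\notin T\cup\{i\}}(1-y_{jk})\le\lambda_k^te^{t-\mu_k}.$$
Also $\pi_k\le e^{-\mu_k}$, so $\pi_k\le\min\{1,\lambda_k\}^te^{t-\mu_k}$.

For the first factor, $\min\{1,\lambda_k\}\le2(1-e^{-\lambda_k})\le2EO_k$. For the second, the inequality $z\le e^{z-1}$ at $z=(1+\mu_k)/t$ gives $e^{t-\mu_k}\le e\,t^t(1+\mu_k)^{-t}$. Therefore $\pi_k\le e(2tw_k)^t$.

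Only a site outside $S$ can sound the alarm. It sounds with probability at most $\sum_{k\notin S}\pi_k\le e(2t)^t\beta=\eta$, and otherwise the player's payoff is $1$.

### A.5 Proof of Lemma 7

I use the standard second-moment comparison between a planted and an unplanted distribution. Write $(n)_j=n(n-1)\cdots(n-j+1)$. Let $p=\gamma/(gt)$ be the probability of each nonzero label, so that $np=\kappa/t$.

Let $P$ be the law of a vector $\sigma$ of $n$ independent labels. Let $F(\sigma)\in[0,1]$ be the expected payoff of $b$ against opponents with these labels, where the expectation includes the draw of $D$. Then $E_PF=U(b)$.

Define a second law $P'$ as follows. Choose a uniform team $j$ and a uniform ordered $t$-tuple of distinct positions. Give those positions the labels $(j,1),\dots,(j,t)$, and draw the other labels independently as before. By the symmetry of the game and of the teams,
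$$E_{P'}F=E_D\,u(b;D_1,x_D^{n-t}).$$
Obtain $D'$ from $D$ by replacing $D_1$ with an independent copy. Then $E\,u(b;D_1,x_{D'}^{n-t})=H(\nu)$. The total variation distance between $x_D$ and $x_{D'}$ is at most $\gamma/g$. Hence
$$|E_{P'}F-H(\nu)|\le n\gamma/g=\kappa\le\gamma.\tag{5}$$

It remains to compare $P$ with $P'$. Let $X_{j,r}$ count the occurrences of the label $(j,r)$ in $\sigma$, and put $V_j=\prod_{r=1}^tX_{j,r}$ and $V=\sum_jV_j$. Expectations below are under $P$. Counting the choices of team and tuple that can produce $\sigma$ gives
$$P'(\sigma)=P(\sigma)\,\frac{V(\sigma)}{EV},\qquad EV=g\,(n)_t\,p^t.$$
The factorial moments of the multinomial distribution give $EV_jV_l=(n)_{2t}\,p^{2t}\le EV_j\,EV_l$ for $j\ne l$. Writing $X^2=X+X(X-1)$ in each factor, they also give
$$EV_j^2=\sum_{r=0}^t\binom tr(n)_{t+r}\,p^{t+r}\le(1+np)^t\,EV_j\le e\,EV_j.$$
Thus $\operatorname{Var}V\le e\,EV$, and
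$$|E_PF-E_{P'}F|\le\frac12E\left|\frac V{EV}-1\right|\le\frac12\sqrt{\frac e{EV}}\le\frac1{\sqrt{EV}}.$$
Condition (2) implies $n\ge2t$, so $(n)_t\ge(n/2)^t$. By (3) and (2),
$$EV\ge g\left(\frac\kappa{2t}\right)^t=\frac{n\gamma}{2t}\left(\frac\kappa{2t}\right)^{t-1}\ge\frac{n\gamma}{2t}\left(\frac{\gamma^2}{4t^2\ln K}\right)^{t-1}\ge\frac1{\gamma^2}.$$
So $|U(b)-E_{P'}F|\le\gamma$, and (5) completes the proof.

### A.6 Proof of Lemma 8

Finner's inequality states the following. Let $D$ have independent coordinates, and let each $h_\sigma$ be a bounded nonnegative function of the coordinates in $G_\sigma$. If weights $\alpha_\sigma\ge0$ satisfy $\sum_{\sigma:j\in G_\sigma}\alpha_\sigma\le1$ for every $j$, then
$$E\prod_\sigma h_\sigma^{\alpha_\sigma}\le\prod_\sigma(Eh_\sigma)^{\alpha_\sigma}.$$

Take $\alpha_\sigma=P(\sigma)/\kappa$ and $h_\sigma=\exp\{4\gamma(F_\sigma-EF_\sigma)\}$. Hoeffding's lemma gives $Eh_\sigma\le e^{2\gamma^2}$, so
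$$E\exp\{4\gamma(f-Ef)/\kappa\}\le e^{2\gamma^2/\kappa}.$$
Markov's inequality now bounds the upper tail by $e^{-2\gamma^2/\kappa}$. For the lower tail, replace each $F_\sigma$ by $1-F_\sigma$.
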